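# Finite-size advantage of concatenated random orthogonal matrices over Gaussian matrices in $l_1$-recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare two random $M\times N$ dictionaries for $l_1$-recovery: a concatenation of $T=N/M$ independent Haar orthogonal matrices, and a matrix of independent Gaussian entries. For evenly spread signals they have the same critical density, yet simulations favour the concatenation. We determine how many non-zero entries this advantage is worth. Let $K$ be the number of non-zero entries that can be inserted before recovery fails. For every $T$, we prove that the ratio of the two laws of $K$ converges, near the critical density, to an explicit increasing function. It follows that $K$ has the same Gaussian fluctuations of order $\sqrt N$ in both ensembles, that the concatenation has the strictly larger recovery probability throughout the transition, and that the difference of the means tends to an explicit constant. For the published simulation protocol this constant is $0.410$ at $T=2$, and it tends to $1/2$ as $T\to\infty$.

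## 1. Introduction

A sparse vector $x^0\in\mathbb R^N$ can often be found from $M<N$ linear measurements $y=Dx^0$ by solving
$$\min_x\|x\|_1\quad\text{subject to}\quad Dx=y. \tag{1}$$
For Gaussian $D$, success turns into failure at a critical density $\rho_c$ of non-zero entries [2–5], and the transition has a Gaussian profile [6]. The value $\rho_c$ is widely universal. It has been observed for many structured matrices [7] and proved for independent entries [8, 9]. A recent preprint gives a criterion for it in terms of the row-space projection [10].

Kabashima, Vehkaperä and Chatterjee [1] (see also [12]) studied dictionaries made of $T$ independent Haar orthogonal matrices. Their replica calculation gives a higher threshold for signals concentrated in one module, and exactly $\rho_c$ for evenly spread signals. A constrained variant of (1) was treated rigorously in [11]. Figure 2 of [1] shows one more effect, which the authors note without explaining: at finite size, the concatenation does better than the Gaussian matrix even for evenly spread signals. How many non-zero entries is orthogonality worth in this supposedly universal case?

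We show that the answer is a positive constant, and we compute it. This requires resolving a shift of order one inside a window of width $\sqrt N$, which is finer than the universality results above can detect. To our knowledge, no such correction to the universal threshold has been derived before.

The method is to find the exact law of the primal–dual pair at which recovery first fails, and then to apply Laplace's method. Its ingredients are borrowed. Summation over optimal bases is classical for random linear programs [13], and our integral formula is of Kac–Rice type [14]. The closed-polygon integral is that of [1]. The Gaussian substitution in Section 3.5 is the one behind the statistical dimension calculations of [5].

Section 2 fixes the model. Section 3 contains the analysis, with the main theorem in Section 3.4. Section 4 evaluates the constant in examples, and Section 5 summarizes.

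## 2. Problem setting

Fix $T\ge2$ and put
$$N=TM,\qquad n=T-1,\qquad \alpha=1/T,\qquad d=1-\alpha .$$
In ensemble O, $D=[O_1\cdots O_T]$ with independent Haar orthogonal $M\times M$ matrices $O_t$. In ensemble G, the entries of $D$ are independent standard Gaussians. In both, the coordinates are divided into $T$ modules of size $M$, and $v^t$ denotes the part of a vector $v$ in module $t$. Limits are taken as $M\to\infty$, and constants may depend on $T$.

A signal is *recovered* if it is the unique solution of (1). Starting from zero, insert non-zero entries one at a time, independently of $D$. Let $K$ be the largest number of entries for which the signal is recovered. Recovery depends only on the signed support and passes to subsets, so $P(K\ge k)$ is the recovery probability with $k$ entries. By symmetry we may take all entries positive, and only the sequence of modules matters.

We treat three insertion rules. With $k_t$ entries in module $t$, write $\rho_t=k_t/M$ and $\rho=k/N$.

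| Rule | Next entry | $\tau(\rho)$ |
|---|---|---|
| cyclic | modules are visited in turn | $0$ |
| uniform | a uniformly random empty position | $\rho(1-\rho)$ |
| multinomial (used in [1]) | a uniformly random module that is not full | $\rho$ |

Here $\tau$ is the limiting variance of $\sqrt M(\rho_t-\rho)_t$ along a unit vector with zero sum. We set
$$\vartheta(\rho)=T\,\frac{\tau(\rho)-\rho(1-\rho)}{(1-\rho)^2}.$$

Let $\phi$ and $\mathrm Q$ be the standard Gaussian density and upper tail. The universal critical point $(a,\rho_c)$ is defined by
$$\alpha=\rho_c+2(1-\rho_c)\mathrm Q(a),\qquad \alpha a=2(1-\rho_c)\phi(a). \tag{2}$$
Eliminating $\rho_c$ gives $a(1-2\mathrm Q(a))/\phi(a)=2n$. The left side is increasing and exceeds $2a^2$. Hence $a>0$ is unique, increases with $T$, and satisfies $a^2<n$.

We parametrize densities $\rho\in(0,\alpha)$ by $u>0$ through
$$\rho=\varrho(u):=\alpha\Big(1-\frac{u\mathrm Q(u)}{\phi(u)}\Big)=\alpha\int_0^\infty we^{-uw-w^2/2}\,dw . \tag{3}$$
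Then $\varrho'<0$ and $\varrho(a)=\rho_c$. Two more positive constants will appear:
$$L=2n-d-a^2,\qquad J=\frac{4n(n-a^2)}{L}. \tag{4}$$

## 3. Saddle point approach

### 3.1. Linear programming formulation

Let $S$ be the support after $k$ insertions, and let $j$ be the next position. Consider pairs $(z,v)\in\mathbb R^N\times\mathbb R^N$ whose coordinates have the following types. Let $\mu$ be the product of the listed measures, summed over the alternatives.

| Position | Type | Values | Measure |
|---|---|---|---|
| $i\in S$ | active | $z_i=1$, $v_i\in\mathbb R$ | $dv_i$ |
| $i\notin S\cup\{j\}$ | active | $z_i=\pm1$, $z_iv_i>0$ | $dv_i$ |
| $i\notin S\cup\{j\}$ | inactive | $-1<z_i<1$, $v_i=0$ | $dz_i$ |
| $j$ | special | $-1<z_j<1$, $v_j<0$ | $\lvert v_j\rvert\,dz_j\,dv_j$ |

Let $A$ be the active set and $B=A\cup\{j\}$. Their parts in module $t$ are $A_t$ and $B_t$, and $m_t=|B_t|$. Call the pair *critical* if $|A|=M$, $z$ lies in the row space of $D$, $Dv=0$, and $|v|^2=M$.

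**Lemma 1.** *Let $M\ge T$. Almost surely, $K=k$ if and only if a critical pair exists, and the pair is then unique.*

*Proof.* Almost surely any $M$ columns are linearly independent. The kernel vector of any $M+1$ columns therefore has no zero entry. Some module contains at least two of these columns, and the law of the kernel is invariant under rotations of those coordinates. So the kernel is almost surely orthogonal to no sign vector. Consequently no vector of the row space has $M+1$ entries of modulus one.

Recovery holds exactly when $D_S$ is injective and some $z$ in the row space has $z_S=1$ and $|z_i|<1$ elsewhere [15, Chapter 4]. By the general position just shown, tight inequalities can always be made strict. Recovery is thus equivalent to non-emptiness of
$$\mathcal P=\{z\in\operatorname{row}D:\ z_S=1,\ \|z\|_\infty\le1\}.$$
For the same reason, $K=k$ means that $\mathcal P\neq\emptyset$ and $\max_{\mathcal P}z_j\in(-1,1)$. A maximizing vertex and its Lagrange multipliers then form a critical pair.

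Conversely, let $(z,v)$ be critical. For $z'\in\mathcal P$,
$$|v_j|(z'_j-z_j)=\sum_{i\in A\setminus S}v_i(z_i'-z_i)\le0,$$
with equality only if $z'=z$. Hence $z$ is the unique maximizer, and it determines $A$ and $v$. ∎

### 3.2. Integral formula for the critical pair

The macroscopic variables of module $t$ are
$$X_t=(R_t,b_t,V_t,q_t)=\frac1M\sum_{i\in\text{module }t}\big(1_{i\in A},\ z_iv_i,\ v_i^2,\ z_i^2\big). \tag{5}$$
A critical pair has $\sum R_t=\sum V_t=1$ and $\sum b_t=0$. Put
$$d_t=1-R_t,\qquad q=\frac1T\sum_tq_t,\qquad r_t^2=V_t-\frac{b_t^2}{q},\qquad \omega_m(s)=\int_{\mathbb R^m}\delta(|x|^2-s)\,dx .$$

**Proposition 2.** *Fix $S$ and $j$. On the set where $2\le m_t\le M-2$ and $|z^t|>|z_{B_t}|$ for all $t$, the law of the critical pair, restricted to $\{K=k\}$, is*
$$1_{|A|=M}\ \delta(|v|^2-M)\ \delta(z\cdot v)\ W\,d\mu . \tag{6}$$
*In the two ensembles,*
$$W_{\rm G}=\frac{2|z_B|^2}{\omega_{M+1}(M)}\int_0^\infty\frac{s^{nM}e^{-s^2Nq/2}}{(2\pi)^{(nM-1)/2}}\,ds, \tag{7}$$
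$$W_{\rm O}=\frac{2M\sqrt{Mq}}{\omega_M(Mq)^n}\ \prod_{t=2}^T\delta(Mq_t-Mq_1)\ \Big[\mathcal V\,\delta\Big(\sum_ty_t'\Big)\Big]_{y'} . \tag{8}$$
*The bracket averages over independent vectors $y'_t$, uniform on the spheres of radii $\sqrt M r_t$ in $\mathbb R^{M-1}$, and*
$$\mathcal V=\frac{(M-T)!\det\Gamma}{M}\prod_t\frac{(M-m_t-1)!\,(1-c_t^2)}{(M-2)!\,V_t}\ \sum_t\Big[(m_t-1)(1-\epsilon_t)+\frac{(M-m_t)\epsilon_tc_t^2}{1-c_t^2}\Big]. \tag{9}$$
*Here $\Gamma=\Gamma'+bb^{\mathsf T}/q$, with $\Gamma'=(y'_s\cdot y'_t/M)_{s,t\le n}$ and $b=(b_t)_{t\le n}$. The numbers $c_t^2,\epsilon_t\in[0,1]$ are*
$$c_t^2=\frac{|z_{B_t}|^2/M-b_t^2/V_t}{q-b_t^2/V_t},\qquad \epsilon_t=\frac{q-b^{\mathsf T}\Gamma^{-1}b}{q-b_t^2/V_t}.$$

The proof is in Appendix A. For $T=2$, the bracket in (8) contains a delta function that enforces $r_1=r_2$, that is, $V_1=V_2$.

The useful feature of (6) is that $W$ does not involve $k$, while $\mu$ does not involve the ensemble.

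### 3.3. Evaluation near the symmetric point

We first integrate (6) over a small fixed neighbourhood of
$$X_1=\dots=X_T=X_*:=(\alpha,0,\alpha,q_*),\qquad q_*=d/a^2>\alpha .$$
Write $R_t=\alpha+\eta_t$ and $V_t=\alpha+\zeta_t$. We say that a quantity *has phase* $\Phi$ if it equals $C_M\,h\,e^{M\Phi}(1+O(1/M))$ uniformly. Here $C_M$ is a constant, and the functions $h>0$ and $\Phi$ are smooth and independent of $M$. The amplitude $h$ may depend on which module contains $j$.

#### 3.3.1. Energetic part

Since $|z_B|^2=M+O(1)$, the weight $W_{\rm G}$ has phase $-\frac n2\ln q$.

In (8), change variables from $y'_1,\dots,y'_n$ to $\Gamma'$. The Jacobian is proportional to $(\det\Gamma')^{(M-T-1)/2}$, and the radii impose linear constraints on $\Gamma'$. The function $\ln\det$ is strictly concave, so Laplace's method applies to the remaining entries of $\Gamma'$. Stirling's formula turns the factorials in (9) into $\prod_t d_t^{Md_t}$. The other factors of (9) are polynomially bounded, and near the symmetric point they give a smooth positive amplitude. Apart from its delta functions, $W_{\rm O}$ therefore has phase
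$$-\frac n2\ln q+\sum_td_t\ln d_t+F,\qquad F=\frac12\max\ln\det\Gamma'-\sum_t\ln r_t .$$
Up to a constant, $F$ is the closed-loop exponent of [1].

By homogeneity, $F+\frac12\ln\sum r_t^2$ depends only on the ratios of the $r_t$. To expand it for $T\ge3$, put $\Pi=I-\alpha\mathbf 1\mathbf 1^{\mathsf T}$. Scale the Gram matrix of all $T$ vectors to $\Pi+Z$, where $Z=\Pi Z\Pi$, $\operatorname{tr}Z=0$, and $Z_{tt}=n\zeta_t$ to first order. The least value of $\operatorname{tr}Z^2$ is $n^2\sum\zeta_t^2/(1-2\alpha)$, attained at a multiple of $\Pi\operatorname{diag}(\zeta)\Pi$. The quadratic term is thus $\frac14\big(T^2-n^2/(1-2\alpha)\big)\sum\zeta_t^2$.

Up to a constant and third-order terms, the phase of $W_{\rm O}$ exceeds that of $W_{\rm G}$ by
$$\sum_t\Big(\frac{\eta_t^2}{2d}+\frac{b_t^2}{2q_*}-\frac{T\zeta_t^2}{4(T-2)}\Big). \tag{10}$$
For $T=2$, the last term is replaced by the constraint $\zeta_t=0$.

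#### 3.3.2. Entropic part

Let $\Omega_t$ be the density of $MX_t$ under the factors of $\mu$ in module $t$, with counting measure for the first coordinate. Let $\Lambda_1(\theta)$ and $\Lambda_0(\theta)$ be the log-Laplace transforms of the summand in (5), for a position in $S$ and a position outside $S\cup\{j\}$ respectively. They are finite for $\theta_3<0$. Define
$$\mathcal S(\rho,X)=\inf_{\theta_3<0}\big\{\rho\Lambda_1(\theta)+(1-\rho)\Lambda_0(\theta)-\theta\cdot X\big\}. \tag{11}$$
When $\rho_t$ and $1-R_t$ are bounded below, two estimates hold.

1. For each fixed $\theta$, $\Omega_t$ is at most a constant times the exponential of $M$ times the expression in braces, evaluated at $(\rho_t,X_t)$.
2. Near a point where the infimum is attained, $\Omega_t$ has phase $\mathcal S(\rho_t,X_t)$.

For both, tilt by $\theta$ and condition on the number of active positions. The pair $(\sum_S v_i,\sum_S v_i^2)$ is built from Gaussians, and the sum of $z_i^2$ over inactive positions is independent of it. Boundedly many of these terms already have an integrable characteristic function. So the conditional density is bounded, which gives the first estimate.

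For the second, use the minimizing $\theta$. The count and the continuous sums are then evaluated within $O(1)$ of their means. Stirling's formula and the local Edgeworth expansion [16, §19] give the Gaussian prefactors. The relative error is $O(1/M)$ because the Edgeworth term of order $M^{-1/2}$ is odd.

Let $\Sigma_0=\rho\Lambda_1''+(1-\rho)\Lambda_0''$ and $\mathbf c=\Lambda_1'-\Lambda_0'$ at the minimizer. Expanding (11) shows that the quadratic term of $\mathcal S$ in the increments $(\dot\rho,\dot X)$ is
$$-\tfrac12(\dot X-\dot\rho\,\mathbf c)^{\mathsf T}\Sigma_0^{-1}(\dot X-\dot\rho\,\mathbf c). \tag{12}$$

#### 3.3.3. Saddle point and fluctuations

Let $\rho=\varrho(u)$. Give an active position the weight $u\phi(zv+u)/(2n\phi(u))$, and an inactive one the weight $a\phi(az)/(1-2\mathrm Q(a))$. Up to a common constant, this is an exponential tilt. Normalize it on $S$ and off $S$, and mix the two laws in proportions $\rho$ and $1-\rho$.

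By (3), the inactive part of the mixture has mass $d$. On the active part, $w=zv$ has density
$$\Big(\rho+\frac{\alpha u}{\phi(u)}1_{w>0}\Big)\phi(w+u).$$
Its mass is $\alpha$ and its first moment is zero. Integration by parts gives $\int(w+u)w^p=p\int w^{p-1}$ for $p\ge1$. The next three moments are therefore
$$\alpha,\qquad -\alpha u,\qquad \alpha(3+u^2). \tag{13}$$
Similarly, by (2), the mean and variance of $z^2$ at an inactive position are
$$\nu=\frac1{a^2}-\frac1n,\qquad \nu_2=\frac{2n^2-na^2-Ta^4}{n^2a^4}<\frac2{a^4}. \tag{14}$$

Since $\alpha+d\nu=q_*$, the mixture has mean $X_*$ for *every* $\rho$. So this tilt attains (11) at $X_*$, and $\psi(\rho):=\mathcal S(\rho,X_*)$ satisfies
$$\psi'(\rho)=\Lambda_1-\Lambda_0=-\ln\Big(\frac{2n\phi(u)}u+2\mathrm Q(u)\Big).$$
By (2),
$$\psi'(\rho_c)=0,\qquad \psi''(\rho_c)=-\frac1{\varsigma^2},\qquad \varsigma^2:=\frac{a(1-\rho_c)\,|\varrho'(a)|}{a^2+d}. \tag{15}$$

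Put $\kappa=(1-\nu)^2/\nu_2$. We have $\kappa>1$, because $\nu<1/3$ and $\nu_2\le\nu(1-\nu)$. From (14), $n+\kappa=TL(n-a^2)/(2n^2-na^2-Ta^4)$, and hence
$$a^2+(n-a^2)\Big(2+\frac1{n+\kappa}\Big)=J. \tag{16}$$
We also use the decomposition
$$z^2=\nu+(1-\nu)1_{\rm active}+(z^2-\nu)1_{\rm inactive}. \tag{17}$$
Its last term has variance $d\nu_2$. It is uncorrelated with the first three summands in (5) and with membership of $S$.

Now consider the total phase, including the law of $(\rho_t)$ under a random rule. By permutation symmetry, its second-order expansion splits into the common value $q$ and $n$ identical blocks of deviations with zero sum. The gradient vanishes in these blocks.

In the $q$ direction, both ensembles have phase $T\mathcal S-\frac n2\ln q$. At $q_*$ its first derivative is $Ta^2/2-n/(2q_*)=0$. Its second derivative is $(T/d)(a^4/2-1/\nu_2)<0$.

In each remaining block, ensemble G gives a Gaussian weight. By (12), the covariance of $\sqrt M\dot X$ is $\Sigma_0+\tau\mathbf c\mathbf c^{\mathsf T}$, whereas the covariance of the mixture is $\Sigma_0+\rho(1-\rho)\mathbf c\mathbf c^{\mathsf T}$. By (13), the covariance $\Sigma$ of $Y=\sqrt M(\eta,b,\zeta)$ is therefore given by
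$$T\Sigma=\begin{pmatrix}d&0&d\\0&1&-u\\d&-u&u^2+2+d\end{pmatrix}+\vartheta\,\mathbf p\mathbf p^{\mathsf T},\qquad \mathbf p=\begin{pmatrix}d\\-u\\u^2+d\end{pmatrix}.$$

Ensemble O adds (10) and the constraint $q_t=q$. By (17), this constraint contributes $e^{-M\kappa\eta^2/(2d)}$, times a factor independent of $\rho$. Altogether, the Gaussian weight is multiplied by $e^{-Y^{\mathsf T}HY/2}$, where
$$TH^{-1}=\operatorname{diag}\Big(\frac n{\kappa-1},\ -\frac n{a^2},\ 2(n-1)\Big).$$
For $T=2$, the zero entry represents the delta function in $\zeta$. Provided that the integral converges, each block changes by a constant multiple of $|\det(H^{-1}+\Sigma)|^{-1/2}$.

To evaluate this determinant, let $C$ be $T(H^{-1}+\Sigma)$ at $\vartheta=0$, and put $\xi=u^2-a^2$. The upper $2\times2$ block of $C$ is diagonal, invertible and independent of $u$. By (16), its Schur complement is
$$\frac{nu^2}{n-a^2}+2n+\frac n{n+\kappa}=\frac{n(J+\xi)}{n-a^2}.$$
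Since $\mathbf p=Ce_3-2ne_3$,
$$\mathbf p^{\mathsf T}C^{-1}\mathbf p=C_{33}-4n+4n^2(C^{-1})_{33}=\xi-L+\frac{JL}{J+\xi}.$$
Hence
$$\det(H^{-1}+\Sigma)\ \propto\ J+\xi+\vartheta\,\xi(\xi+J-L), \tag{18}$$
with a non-zero constant independent of $u$ and $\vartheta$.

It remains to check convergence, that is, positive definiteness of $\Sigma^{-1}+H$ (on $\zeta=0$ if $T=2$). At $\vartheta=0$ it holds because $H\succeq-e_2e_2^{\mathsf T}/q_*$ and $\Sigma_{22}=\alpha<q_*$. At $\rho=\rho_c$, (18) does not depend on $\vartheta$, so definiteness persists as $\tau$ varies over $[0,\rho_c]$. By continuity, both total phases are strictly concave on a fixed neighbourhood for all $\rho$ near $\rho_c$, with their maximum at the symmetric point.

### 3.4. Comparison of the two ensembles

The next statement, proved in Section 3.5, shows that the local calculation suffices.

**Proposition 3.** *In both ensembles, $(K/N,X_1,\dots,X_T)$ lies in any given neighbourhood of $(\rho_c,X_*,\dots,X_*)$ with probability $1-O(e^{-cM})$, for some $c>0$.*

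We can now state the main result.

**Theorem 4.** *Fix $T\ge2$ and one of the three rules. There is $\varepsilon>0$ such that the following hold.*

**(a)** *Uniformly for $\rho=k/N\in[\rho_c-\varepsilon,\rho_c+\varepsilon]$, with $\rho=\varrho(u)$ and $\xi=u^2-a^2$,*
$$\frac{P_{\rm O}(K=k)}{P_{\rm G}(K=k)}=g(\rho)\big(1+O(1/M)\big),\qquad g(\rho)=\Big(\frac J{J+\xi+\vartheta(\rho)\,\xi(\xi+J-L)}\Big)^{n/2}.$$

**(b)** *We have $\mathbb E_{\rm O}K-\mathbb E_{\rm G}K=\Delta+O(M^{-1/2})$, where*
$$\boxed{\ \Delta=\frac{na^2(1-\rho_c)}{(a^2+d)\,J}\Big(1+\vartheta(\rho_c)(J-L)\Big)>0.\ } \tag{19}$$

**(c)** *In both ensembles, $(K-\rho_cN)/(\varsigma\sqrt N)$ converges in law to a standard Gaussian. Uniformly in $k$,*
$$P_{\rm O}(K\ge k)-P_{\rm G}(K\ge k)=\frac{\Delta}{\varsigma\sqrt N}\,\phi\Big(\frac{k-\rho_cN}{\varsigma\sqrt N}\Big)+O(1/M).$$

**(d)** *For all large $M$, $P_{\rm O}(K\ge k)>P_{\rm G}(K\ge k)$ whenever $|k/N-\rho_c|\le\varepsilon$.*

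*Proof.* Apply Laplace's method to (6) on the neighbourhood of Section 3.3. The lattice variables have spacing $1/M$ and range of order $M^{-1/2}$, so their sums can be replaced by integrals within the relative error $O(1/M)$. Under the random rules, the law of $(\rho_t)$ has a phase by Stirling's formula, and it has exponentially small tails. Under the cyclic rule, rounding adds $\sum_t(k_t-\rho M)\,\partial_\rho\mathcal S(\rho,X_t)+O(1/M)$ to the exponent. This sum is bounded and smooth, and it vanishes at the symmetric point.

The two local contributions are therefore
$$C^{\rm G}_M\,h(\rho)\,e^{N\psi(\rho)}\qquad\text{and}\qquad C^{\rm O}_M\,h(\rho)\,g(\rho)\,e^{N\psi(\rho)},$$
each with relative error $O(1/M)$. The smooth positive function $h$ is the same in both. Indeed, the amplitudes of the $\Omega_t$ and of the rule are common, those of $W$ are evaluated at a point independent of $\rho$, and the Gaussian integrals differ by (18).

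By Proposition 3, each contribution sums over $k$ to $1-O(e^{-cM})$. Using (15) and $g(\rho_c)=1$, a second application of Laplace's method shows that both constants equal
$$\frac{e^{-N\psi(\rho_c)}}{h(\rho_c)\,\varsigma\sqrt{2\pi N}}\,\big(1+O(1/M)\big).$$
For small $\varepsilon$, the local contributions exceed $e^{-cM/2}$ and absorb the omitted part. This proves (a), the Gaussian limit, and Gaussian bounds on $P(K=k)$ near $\rho_c$.

Differentiating $g$ shows that $\varsigma^2g'(\rho_c)$ equals (19). By (a),
$$P_{\rm O}(K=k)-P_{\rm G}(K=k)=P_{\rm G}(K=k)\Big[g'(\rho_c)(\rho-\rho_c)+O\big((\rho-\rho_c)^2+1/M\big)\Big]. \tag{20}$$
Multiplying by $k-\rho_cN$ and summing gives the expansion in (b). Summing over a tail gives that in (c).

We next check that $\Delta>0$. By (16), $J>2n-a^2>L$. With $s=d+a^2$, (4) gives
$$L\,\big(2-(J-L)\big)=4d-2s+s^2>0.$$
Thus $0<J-L<2$. Moreover, $\vartheta(\rho_c)\ge-T\rho_c/(1-\rho_c)>-1/2$. This is because both $T\rho_c$ and $\rho_c$ decrease with $T$ by (3), and $\rho_c=0.1928\ldots<1/5$ at $T=2$.

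Finally, take $\varepsilon$ small and $C$ large. Within the $\varepsilon$-interval, (20) is positive for $k\ge\rho_cN+C$ and negative for $k\le\rho_cN-C$. The mass outside this interval is $O(e^{-c'M})$. At a sufficiently small fixed distance $\varepsilon'$ from $\rho_c$, the modulus of (20) exceeds $e^{-c'M/2}$. Summing the upper tail in the first range and the lower tail in the second proves (d) there, with $\varepsilon'/2$ in place of $\varepsilon$. The boundedly many remaining $k$ are covered by (c). ∎

### 3.5. Validity of the symmetric saddle point

We prove Proposition 3. Appendix B shows that, outside an exponentially small event, all $\rho_t$ are bounded below at $k=K$. Hence so are $R_t$ and $d_t$. In ensemble O the same holds for $V_t$ and $q-R_t$, and therefore for $r_t$, since $b_t^2\le(R_t+1/M)V_t$.

The variables thus range over a compact set. It suffices to give each point other than $(\rho_c,X_*,\dots,X_*)$ a neighbourhood of exponentially small probability. Under each rule we may assume that all $\rho_t$ are arbitrarily close to $\rho$. By (6) and the first estimate of Section 3.3.2, we need only show that
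$$\mathcal E=\sum_t\mathcal S(\rho,X_t)+\mathcal W<0,$$
where $\mathcal W$ bounds the exponential rate of the integral of $W$ over shrinking neighbourhoods.

For $\gamma,\sigma>0$, use the tilt $\gamma^{1_{\rm inactive}}e^{-(\gamma z+v)^2/(2\sigma^2)}$. Both on and off $S$, the variable $\gamma z+v$ runs once through $\mathbb R$, and the tilt makes it $N(0,\sigma^2)$. Hence
$$\mathcal S(\rho,X_t)\le\frac12\ln(2\pi\sigma^2)-d_t\ln\gamma+\frac{\gamma^2q_t+2\gamma b_t+V_t}{2\sigma^2}. \tag{21}$$
Equality requires $X_t$ to be the tilted mean. With $s=\gamma/\sigma$, this implies
$$q_t=\rho+(1-\rho)\int\min(w^2/s^2,1)\,\phi(w)\,dw,$$
$$R_t=\rho+2(1-\rho)\mathrm Q(s),\qquad b_t=\sigma\big(2(1-\rho)\phi(s)-sR_t\big). \tag{22}$$

**Ensemble G.** By (7), $\mathcal W=-\frac T2\ln(2\pi e)-\frac n2\ln(q/d)$. Taking $\sigma=1$ and $\gamma^2=d/q$ in every module gives $\mathcal E\le0$. Equality makes all $X_t$ equal, so $R_t=V_t=\alpha$ and $b_t=0$. Then (22) reduces to (2), which forces $\rho=\rho_c$ and $q=q_*$.

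**Ensemble O.** Choose $\pi_t>0$, and consider independent Gaussian vectors in $\mathbb R^{M-1}$ with coordinate variances $r_t^2/\pi_t$. The density of their sum at zero is $(2\pi\sum r_t^2/\pi_t)^{-(M-1)/2}$. It also equals the integral of $[\delta(\sum y'_t)]_{y'}$ against the densities of their norms. Near $\sqrt Mr_t$, these densities have rate $-\frac12(\pi_t-1-\ln\pi_t)$.

This bounds the polygon factor after integration over a neighbourhood of the radii. By homogeneity, fixing their overall scale costs only a polynomial factor. Since $\mathcal V\le M^{O(1)}\prod d_t^{Md_t}$, we may take
$$\mathcal W=-\frac n2\ln(2\pi eq)+\sum_td_t\ln d_t+\frac12\sum_t(\pi_t-1-\ln\pi_t)-\frac12\ln\Big(2\pi\sum_t\frac{r_t^2}{\pi_t}\Big).$$

Now choose
$$\gamma_t=\frac{\beta d_t}{\sqrt q},\qquad l_t=\beta d_t+\frac{b_t}{\sqrt q},\qquad \sigma_t^2=l_t^2+r_t^2,\qquad \pi_t=\frac{l_t^2}{\sigma_t^2}.$$
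The last term of (21) then equals $1/2$. As $\beta\to\infty$ we have $\sum\pi_t\to T$. At the largest $\beta$ for which some $l_t$ vanishes, which is non-negative, we have $\sum\pi_t<n$. So we can fix $\beta>0$ with all $l_t>0$ and $\sum\pi_t=n$.

Put $f_t=l_t/\pi_t$. Then $\sigma_t^2/\pi_t=f_t^2$ and $r_t^2/\pi_t=(1-\pi_t)f_t^2$. Adding (21) to $\mathcal W$ gives
$$\mathcal E\le\sum_t\ln f_t-\frac12\ln\sum_t(1-\pi_t)f_t^2-n\ln\beta\ \le\ \sum_t\pi_t\ln f_t-n\ln\beta\ \le\ 0 .$$
The last two steps are Jensen's inequality, using $\sum(1-\pi_t)=1$ and $\sum\pi_tf_t=\sum l_t=n\beta$.

Suppose $\mathcal E=0$. Then the $f_t$ are equal, and (22) holds in each module with $s_t=\gamma_t/\sigma_t$. Since the $q_t$ are equal, so are the $s_t$, and hence $R_t=\alpha$. The $b_t$ now have a common sign and zero sum, so they vanish. Thus (2) holds, giving $\rho=\rho_c$ and $q=q_*$. Finally the $l_t$ are equal, hence so are the $\pi_t$ and the $r_t$, and $V_t=\alpha$. ∎

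## 4. Case studies

### 4.1. Balanced and random insertion

Table 1 evaluates (19). The last row applies to the experiments of [1], whose two finite-size thresholds $\mathbb EK/N$ differ by $\Delta/N+O(N^{-3/2})$.

**Table 1.** The limiting gain $\Delta$, measured in non-zero entries.

| $T$ | 2 | 3 | 4 | 5 |
|---|---|---|---|---|
| $\rho_c$ | 0.1928 | 0.1021 | 0.0668 | 0.0487 |
| cyclic | 0.288 | 0.314 | 0.324 | 0.330 |
| uniform | 0.387 | 0.422 | 0.433 | 0.438 |
| multinomial | 0.410 | 0.434 | 0.441 | 0.444 |

Random insertion makes the module densities slightly unequal, so one might attribute the gain to the localization effect of [1]. The cyclic row shows that this explains only a small part. At least 70% of the gain in the table remains when the modules are balanced to within one entry.

As $T\to\infty$ we have $a\to\infty$, $a^2=O(\ln T)$, $J\sim2n$ and $\vartheta(\rho_c)\to0$. Therefore $\Delta\to1/2$ under all three rules.

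The effect is also visible outside the transition window. For fixed $\rho$ slightly below $\rho_c$, the terms of the lower tail decay geometrically. By Theorem 4(a), the ratio of the two failure probabilities then tends to $g(\rho)<1$. Slightly above $\rho_c$, the ratio of the success probabilities tends to $g(\rho)>1$. Under the uniform rule, this is the ratio of the expected numbers of $(k-1)$-faces of the two projected cross-polytopes.

### 4.2. Consistency checks

We have run no simulations. The following two checks are not part of the proof.

First, the ratio of the prefactors in (7) and (8) does not involve the insertion rule. Both laws have mass one, so the determinant at $\rho_c$ must be independent of $\vartheta$. This is what (18) shows, as a result of the identity (16).

Second, take $T=2$ and suppose that the threshold for densities $\rho\pm x$ is approximately $\rho_c+\chi x^2$. Multinomial insertion should then gain $\chi\rho_c$ entries over cyclic insertion, so Table 1 gives $\chi\approx0.63$. Extrapolating this parabola to complete localization gives $0.225$. The value measured in [1] is $0.2264$.

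## 5. Summary

For evenly spread signals, concatenated Haar matrices and Gaussian matrices share the critical density, the Gaussian transition window, and the nearby large-deviation exponents. They first differ by the factor $g$, which shifts the transition by $\Delta$ non-zero entries in favour of the concatenation. This proves the effect observed in [1] for every $T$ and all large $M$, and it gives its exact size.

The theorem covers a fixed interval of densities around $\rho_c$. We have not shown that the symmetric saddle point dominates on all of $(0,\alpha)$, or that the advantage holds for every small $M$.

## Appendix A. Derivation of (6)–(9)

Fix $A$ and the signs $z_A$. Define $\lambda$, $z=D^{\mathsf T}\lambda$ and $v\in\mathbb R^B$ by
$$D_A^{\mathsf T}\lambda=z_A,\qquad D_Bv=0,\qquad |v|^2=M,\qquad v_j<0 .$$
By Lemma 1, it suffices to find the law of this pair, restrict it to the types of Section 3.1, and sum over $A$ and $z_A$.

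**Ensemble G.** The vector $v$ is uniform on a half-sphere, and it determines $z_j$ through $|v_j|\,\delta(z\cdot v)\,dz_j$. The Wishart matrix $D_BD_B^{\mathsf T}$ is independent of the orthonormalized rows of $D_B$. Hence, given $v$, $|\lambda|^2$ has the law of $|z_B|^2/\chi_2^2$. So $s=1/|\lambda|$ has density $|z_B|^2se^{-|z_B|^2s^2/2}$. Given $s$, the other $nM-1$ entries of $z$ are independent $N(0,s^{-2})$. This gives (7).

**Ensemble O.** For fixed $D$, a linear change of variables shows that the point mass at $(\lambda,v)$ is
$$\delta(D_A^{\mathsf T}\lambda-z_A)\ \delta(D_Bv)\ \frac{(\det D_A)^2}{|v_j|}\ 2M\,\delta(|v|^2-M)\ d\lambda\,dv,\qquad v_j<0 .$$
Average over $D$ with $\lambda$ and $v$ fixed, and write $|\lambda|^2=Mq$. The vectors $z^t=O_t^{\mathsf T}\lambda$ are independent, with densities $\delta(|z^t|^2-Mq)/\omega_M(Mq)$. Given these vectors,
$$y_t:=O_tv^t=\frac{b_t}q\lambda+y'_t,$$
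where $y'_t$ is uniform on the sphere of radius $\sqrt Mr_t$ in $\lambda^\perp$. Moreover,
$$\delta\Big(\sum_t y_t\Big)=\sqrt{Mq}\ \delta(z\cdot v)\ \delta\Big(\sum_t y_t'\Big).$$
Integrating over $\lambda$ gives (8), with $v_j^2\mathcal V=\mathbb E[(\det D_A)^2\mid z,y]$.

To justify the exchange with the delta functions, first replace the normalization of $v$ by a smooth cutoff of its scale. Mollify the other delta functions, and test against a continuous function with compact support in the stated set, away from $v_j=0$ and $v^t=0$. For fixed $D$ the mollified integrals converge, and they are bounded uniformly in $D$. After integration over the radii $|v^t|$, the variables $z_B$ and $y'_t$ have a continuous joint density. The constraints are regular in the variables $z_A$, $z_j$ and $y'_T$. So the averaged integrals converge as well, including for $T=2$.

It remains to compute $\mathcal V$. Let $E$ be the span of the $y_t$, which almost everywhere has dimension $n$. In each $\mathbb R^{B_t}$, choose an orthonormal basis starting with the direction of $v^t$, followed by the direction of the part of $z_{B_t}$ orthogonal to $v^t$. For a unit vector $e$, the absolute determinant of $D_B$ on $e^\perp$ is proportional to $|e\cdot v|$. Taking $e=v^T/|v^T|$ gives
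$$(\det D_A)^2=v_j^2\,\frac{\det\Gamma}{M\prod_tV_t}\,(\det U)^2 .$$
Here $U$ is square of order $M-T+1$. Its columns are the projections onto $E^\perp$ of the images of the last $m_t-1$ basis vectors of each module.

Before projection, these images are
$$c_te_t+\sqrt{1-c_t^2}\,o_1,\quad o_2,\quad\dots,\quad o_{m_t-1}.$$
Here $e_t$ is the direction of the part of $\lambda$ orthogonal to $y_t$, and $(o_i)$ is a uniform orthonormal frame in $\{\lambda,y_t\}^\perp$. The frames of different modules are independent. Each $e_t$ projects to $\sqrt{\epsilon_t}\,\hat e$, for a single unit vector $\hat e\in E^\perp$.

Expand $\det U$ in the first column of each module. Terms containing two of the $e_t$ vanish. The remaining terms are uncorrelated, as one sees by changing the sign of $o_1$ in a module.

The wedge product of $l$ standard Gaussian vectors in dimension $M-2$ is that of a uniform frame, times an independent length of mean square $(M-2)!/(M-2-l)!$. We may therefore replace the frames by Gaussians and divide by these factors. After projection, a Gaussian column of module $t$ has covariance $I-\epsilon_t\hat e\hat e^{\mathsf T}$.

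The mean square determinant of a matrix with independent centred entries is the permanent of their variances. It equals $(M-T)!\sum_t(m_t-1)(1-\epsilon_t)$ for the term with no $e_t$, and $(M-T)!\,\epsilon_t$ for the term containing $e_t$. Restoring the coefficients gives (9). ∎

## Appendix B. Preliminary bounds

In ensemble O, for a fixed unit vector $x$, the norm $|Dx|$ is a 1-Lipschitz function of $T$ independent uniform unit vectors, and its mean square is one. It therefore concentrates at one exponentially in $M$. The same holds for $D/\sqrt M$ in ensemble G.

Such concentration implies the restricted isometry property of order proportional to $M$, with any fixed constant and with probability $1-O(e^{-cM})$ [17, Theorem 5.2]. For a small enough constant, all signals of half that sparsity are recovered [15, Chapter 6]. Thus $K\ge c_0M$. Under each rule it follows that $|A_t|\ge k_t\ge c_1M$ for all $t$, outside an exponentially small event.

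Now work in ensemble O. There are at most $N3^N$ choices of $(A,z_A,j)$ with all $|A_t|\ge c_1M$. For a fixed choice, we show that each event below has probability at most $e^{-CM}$, where $C\to\infty$ as $\varepsilon\to0$. A union bound then finishes the proof.

Suppose $q-R_t<\varepsilon^2$. Then $|\lambda-D_{A_t}z_{A_t}|<\varepsilon\sqrt M$. So for $s\ne t$, the vector $D_{A_s}^{\mathsf T}D_{A_t}z_{A_t}$ lies within $\varepsilon\sqrt M$ of $z_{A_s}$. Its direction is uniform, and the probability is at most $(\varepsilon/\sqrt{c_1})^{c_1M-1}$.

Suppose $V_t<\varepsilon^2$. Then the $M+1-m_t$ columns in $B\setminus B_t$ have least singular value below $2\varepsilon$. Generate them by orthonormalizing a standard Gaussian matrix $G$ module by module. Then $s_{\min}(G)\le2\varepsilon\|G\|$, so either $\|G\|>\sqrt{M/\varepsilon}$ or $s_{\min}(G)\le2\sqrt{\varepsilon M}$. The required bound follows from the standard estimates [18, Appendix A]
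$$P\big(\|G\|>(2+x)\sqrt M\big)\le e^{-x^2M/2},\qquad P\big(s_{\min}(G)\le x\sqrt M\big)\le(exM/m_t)^{m_t}.\qquad∎$$

## References

[1] Kabashima Y, Vehkaperä M and Chatterjee S 2012 *J. Stat. Mech.* P12003 (arXiv:1208.4696)

[2] Donoho D L 2006 *Discrete Comput. Geom.* **35** 617

[3] Donoho D L and Tanner J 2009 *J. Amer. Math. Soc.* **22** 1

[4] Kabashima Y, Wadayama T and Tanaka T 2009 *J. Stat. Mech.* L09003

[5] Amelunxen D, Lotz M, McCoy M B and Tropp J A 2014 *Inf. Inference* **3** 224

[6] Goldstein L, Nourdin I and Peccati G 2017 *Ann. Appl. Probab.* **27** 1

[7] Monajemi H *et al* 2013 *Proc. Natl Acad. Sci. USA* **110** 1181

[8] Bayati M, Lelarge M and Montanari A 2015 *Ann. Appl. Probab.* **25** 753

[9] Oymak S and Tropp J A 2018 *Inf. Inference* **7** 337

[10] *A projection criterion for Gaussian phase transitions in basis pursuit*, arXiv:2612.44452

[11] McCoy M B and Tropp J A 2013 *The achievable performance of convex demixing*, arXiv:1309.7478

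[12] Vehkaperä M, Kabashima Y, Chatterjee S, Aurell E, Skoglund M and Rasmussen L 2012 *Analysis of sparse representations using bi-orthogonal dictionaries*, arXiv:1204.4065

[13] Borgwardt K H 1987 *The Simplex Method: A Probabilistic Analysis* (Springer)

[14] Azaïs J-M and Wschebor M 2009 *Level Sets and Extrema of Random Processes and Fields* (Wiley)

[15] Foucart S and Rauhut H 2013 *A Mathematical Introduction to Compressive Sensing* (Birkhäuser)

[16] Bhattacharya R N and Ranga Rao R 1976 *Normal Approximation and Asymptotic Expansions* (Wiley)

[17] Baraniuk R, Davenport M, DeVore R and Wakin M 2008 *Constr. Approx.* **28** 253

[18] Halko N, Martinsson P G and Tropp J A 2011 *SIAM Rev.* **53** 217
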